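# Designing Large Networks: A Revelation Principle for Social Interactions and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which outcomes can be produced by changing the network in the incomplete-information game of Xu (2018). As the population grows, the set of equilibrium outcomes over all bounded-degree networks converges to a convex set defined by three linear conditions. With sufficiently dispersed covariates, this holds for exact equilibria at every strength of interaction. The characterization gives sharp bounds on network counterfactuals and the sharp identified set under egocentric sampling. It also leads to a polynomial-time design procedure. For binary actions, mutual friendships and contracting best responses, the procedure comes within $O(n^{-1/2}\log n)$ of the best of all networks, and estimating payoffs from a single network adds a regret of minimax order. Once friends of friends enter payoffs directly, no algorithm can approximate the value of the optimal network, however weak the interactions are.

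**Keywords:** Social interactions, network design, Bayesian Nash equilibrium, sharp identification, linear programming, undecidability

**JEL:** C14, C57, C61, C72 and D85

## 1. Introduction

Schools assign study partners, firms form teams, and public programs match participants with mentors. A leading reason to estimate peer effects is to make such assignments well (Carrell, Sacerdote and West, 2013). Xu (2018) shows how to identify and estimate a discrete choice game from one large network, and lists the ability to evaluate changes of the graph as the first advantage of the model. His results allow one to evaluate any given graph. In this paper we ask which outcomes can be produced by *some* graph, and how to find the best one.

The difficulty is that every link affects the whole equilibrium. Xu's network decaying dependence (NDD) condition reduces a player's behavior, up to an error $\eta$, to a neighborhood of radius proportional to $\log(1/\eta)$. The number of such neighborhoods is exponential in a power of $1/\eta$, however, and NDD does not say which frequencies of neighborhoods can occur together. Under strong interactions NDD may fail altogether.

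Our first result is a revelation principle for networks. Label each player with her covariates and her equilibrium choice probabilities, and call a player together with her labeled partners a *star*. The distribution of stars must reproduce the population, respect best responses, and count each tie equally from its two ends. Theorem 1 shows that in a large population there are no other restrictions. This holds under Xu's contraction condition. It also holds at arbitrary interaction strength when covariates are sufficiently dispersed. The second case is the harder one, because an unstable equilibrium can be destroyed by replacing one player with an almost identical one. The conditions are linear, so the attainable set has a dual description by prices on ties, which gives sharp counterfactual bounds and sharp identified sets.

Our second result concerns design in a given finite population. We solve a linear program, let each player draw a star from its solution, and match the requested ties. With binary actions, the welfare loss relative to the best network is $O(n^{-1/2}\log n)$. If payoffs are estimated from a network of $m$ players, the additional regret is $O_p(m^{-1/2})$, and no rule improves on this order.

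Our third result shows where this approach must stop. In his conclusion, Xu proposes letting payoffs depend on players at greater network distances, and observes that uniqueness and NDD carry over. We show that the solvability of the design problem does not. With interactions at distance two, the large-population value of the optimal network cannot be approximated by any algorithm, even with binary actions, strategic complements and an arbitrarily small contraction modulus.

Earlier work on network design obtains structural results for linear best responses (Belhaj, Bervoets and Deroïan, 2016; Kor and Zhou, 2022), or modifies a network to induce a prescribed equilibrium of a public goods game (Kempe, Yu and Vorobeychik, 2020). Galeotti, Golub and Goyal (2020) target incentives on a fixed network. Bhattacharya (2009) uses linear programming to assign peers when outcomes depend on the composition of one's own group, so that effects do not propagate. Neuman and Tuschmann (2026) study equilibria along a given convergent sequence of sparse graphs. Qi (2026) estimates the binary game from egocentric data on a dense network with a dyadic formation model. We treat nonlinear responses and heterogeneous players, range over all sparse networks, and need no formation model. To our knowledge, neither the characterization nor the design guarantee was previously available.

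Several ideas are borrowed. Ranging over networks is analogous to ranging over information structures in Bergemann and Morris (2016); see also Morris (1997). Our counting condition is the mass transport principle (Aldous and Lyons, 2007), and related conditions on local types appear in de Paula, Richards-Shubik and Tamer (2018). That consistent tree statistics can be approximated by finite graphs is known (Elek and Lippner, 2010). The prices resemble those of club theory (Ellickson et al., 1999), the support function argument follows Beresteanu, Molchanov and Molinari (2011), and the dyadic matching follows Ajtai, Komlós and Tusnády (1984). The impossibility result is a reduction from the undecidability theorem that refuted the Aldous–Lyons conjecture (Bowen, Chapman, Lubotzky and Vidick, 2024; Bowen, Chapman and Vidick, 2025).

Section 2 sets up the game. Section 3 characterizes the attainable outcomes and discusses identification. Section 4 treats design, Section 5 treats friends of friends, and Section 6 concludes. The Appendix contains the proofs.

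## 2. The Model

Each player $i\in\{1,\dots,n\}$ chooses an action $Y_i\in A=\{0,\dots,K\}$. Let $F_i$ be her set of friends and $Q_i=\#F_i$. Her payoff from action $k$ is

$$U_{ik}=\beta_k(X_i)+V_{ik}+\sum_{j\in F_i}\alpha_k(Y_j,X_i,Q_i)+\epsilon_{ik},\tag{1}$$

with $\beta_0=\alpha_0=V_{i0}=0$. The covariates $X_i$, the payoff shifters $V_i\in\mathbb R^K$ and the network are public. Setting $V_i\equiv0$ gives the model of Xu (2018).

Let $\Delta$ be the simplex of distributions on $A$. For $b\in\Delta$ and $y\in\mathbb R^K$, with $y_0=0$, define

$$(b\oplus y)_k=\frac{b_ke^{y_k}}{\sum_\ell b_\ell e^{y_\ell}}.$$

Then $\|b\oplus y-b\oplus y'\|_1\le2\|y-y'\|_\infty$, and $b\oplus y$ is Lipschitz in $b$ uniformly over bounded $y$. Let $b(v)$ be the uniform distribution tilted by $v$. This map identifies $\mathbb R^K$ with the interior of $\Delta$. The *type* of player $i$ is $\tau_i=(X_i,b(V_i))\in\mathcal T\equiv\mathscr S_X\times\Delta$.

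**Assumption 1.** (i) The shocks $\epsilon_{ik}$ are private and i.i.d. standard type I extreme value. (ii) $\mathscr S_X$ is a compact subset of a Euclidean space, and $\beta_k$ and $\alpha_k$ are continuous in $x$. (iii) The empirical distribution of types converges weakly to a distribution $P$ on $\mathcal T$.

Types are treated as fixed. Part (iii) holds almost surely under i.i.d. sampling.

### 2.1. Admissible networks

Two distinct players have at most one *tie*, of kind $e_{ij}=-e_{ji}\in\{-1,0,1\}$. Kind $1$ means that only $i$ names $j$, and kind $0$ means mutual friendship. Tied players are *partners*, and $F_i$ consists of the partners with $e_{ij}\ge0$.

Each player has a *class* $Z_i$ in a finite set $\mathcal Z$, given by a continuous function of $X_i$. Examples are school and grade. Her *roster* consists of her class and the multiset of pairs $(e_{ij},Z_j)$ over her partners.

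**Assumption 2.** A network is admissible if every roster belongs to a given family $\mathcal A$. Rosters in $\mathcal A$ have at most $D$ entries. The family contains the empty roster of every class and is closed under deleting entries.

This covers degree caps, prohibited pairings and quotas. Minimum requirements can be expressed as penalties in the planner's objective.

### 2.2. Bayesian Nash Equilibrium (BNE)

A *state* is a pair $t=(\tau,p)\in T\equiv\mathcal T\times\Delta$, where $p$ is a vector of choice probabilities. A *star*

$$\omega=\big(t;\{(e_j,t_j)\}_j\big)$$

consists of a central state and a multiset of partners whose roster is admissible. If the center has type $(x,b)$ and $q$ friends, her payoff index and best response are

$$I_k(\omega)=\beta_k(x)+\sum_{j:e_j\ge0}\sum_{\ell\in A}\alpha_k(\ell,x,q)\,p_{j\ell},\qquad\Gamma(\omega)=b\oplus I(\omega).$$

A network and a profile $\sigma\in\Delta^n$ give each player a star $\omega_i$. The profile is a BNE if $\sigma_i=\Gamma(\omega_i)$ for all $i$. Its *outcome* is the distribution $n^{-1}\sum_i\delta_{\omega_i}$. Let $\mathcal O_n$ be the set of outcomes of all BNE of all admissible networks. Participation rates, average surplus, link costs and mixing matrices are all linear functionals of the outcome.

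The distance between two stars with the same roster is the largest distance between corresponding states, under the best correspondence that preserves kinds and classes, truncated at one. Stars with different rosters are at distance one. The space $\Omega$ of stars is then compact. For distributions on $\Omega$, let $\operatorname{dist}(\mu,\mu')$ be the supremum of $|\int f\,d(\mu-\mu')|$ over 1-Lipschitz $f:\Omega\to[0,1]$. This metrizes weak convergence.

We use the next two assumptions as alternatives.

**Assumption 3 (Contraction).**
$$\lambda\equiv\frac K{K+1}\sup_{x,\,q\le D}\ \max_{k,k',\ell}\ q\,|\alpha_k(\ell,x,q)-\alpha_{k'}(\ell,x,q)|<1.$$

This is Xu's condition. The proof of his Lemma 1 shows that the best responses of a player with $Q_i\ge1$ to two profiles satisfy

$$\|\Gamma_i(\sigma)-\Gamma_i(\sigma')\|_1\le\frac{\lambda}{Q_i}\sum_{j\in F_i}\|\sigma_j-\sigma'_j\|_1.\tag{2}$$

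In particular, the BNE is unique.

**Assumption 4 (Dispersion).** Under $P$, $V$ has a conditional density $f(v|x)$ on $\mathbb R^K$, and there is $C_0$ such that $f(v'|x)\le C_0f(v|x)$ whenever $\|v-v'\|_\infty\le1$.

Independent logistic, Laplace or Student components satisfy Assumption 4, while normal and bounded ones do not. The assumption places no restriction on the strength of interactions or the number of equilibria.

## 3. Characterization and Identification

### 3.1. Attainable outcomes

For a distribution $\mu$ on $\Omega$, define its tie measure by

$$\nu_\mu(B)=\int\#\{j:(t,e_j,t_j)\in B\}\,d\mu(\omega).$$

**Definition 1.** A distribution $\mu$ on $\Omega$ is a *reciprocal plan* if

1. the type of the center has distribution $P$;
2. the center's probabilities satisfy $p=\Gamma(\omega)$ almost surely;
3. $\nu_\mu$ is invariant under the reversal $(t,e,t')\mapsto(t',-e,t)$.

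Let $\mathcal M$ be the set of reciprocal plans. It is nonempty, convex and compact. Its definition involves no graph, and the equilibrium condition has become a restriction on the support of $\mu$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every limit point of a sequence $\mu_n\in\mathcal O_n$ belongs to $\mathcal M$.*

*(b) If Assumption 3 or Assumption 4 holds, then $\mathcal O_n\to\mathcal M$ in Hausdorff distance.*

*(c) Without either assumption, every $\mu\in\mathcal M$ is a limit of BNE outcomes on admissible networks, once each player's index is shifted by a subsidy $s_i\in\mathbb R^K$ with $\max_i\|s_i\|_\infty\to0$.*

Part (b) concerns exact equilibria of the given population, with no subsidies. It also covers partial knowledge of a counterfactual network. If a policy fixes only the limiting degree distribution or mixing matrix, the possible limiting outcomes are exactly the plans that satisfy those additional linear restrictions.

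### 3.2. Prices on ties

A *price* is a continuous function $\pi$ with $\pi(t,e,t')=-\pi(t',-e,t)$, so that what one end of a tie pays, the other receives. Let $\Omega(\tau)$ be the set of stars whose center has type $\tau$ and satisfies $p=\Gamma(\omega)$. For continuous $w:\Omega\to\mathbb R$, define

$$\mathcal V(w)=\inf_\pi\int\max_{\omega\in\Omega(\tau)}\Big\{w(\omega)-\sum_j\pi(t,e_j,t_j)\Big\}\,dP(\tau).$$

**Theorem 2.** *Under Assumptions 1 and 2, $\max_{\mu\in\mathcal M}\int w\,d\mu=\mathcal V(w)$. If Assumption 3 or 4 also holds, the limits of $\int w\,d\mu_n$ along sequences $\mu_n\in\mathcal O_n$ form exactly the interval $[-\mathcal V(-w),\mathcal V(w)]$.*

Given prices, the problem separates across players. The following example shows how a single price can settle a comparison over all networks in a class.

**Example (When is sorting optimal?).** Let $K=1$, and suppose everyone has exactly $D$ mutual friends. Write $p=\Lambda(a+\alpha\bar p)$, where $\Lambda$ is the logistic function, $a$ is the player's own index, $\bar p$ is her friends' average probability and $0<\alpha<4$. Let $s(a)$ solve $s=\Lambda(a+\alpha s)$. This is her participation rate among identical friends. Take

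$$\pi=\frac{h(p')-h(p)}D,\qquad h'(p)=\frac{\alpha p(1-p)}{1-\alpha p(1-p)},$$

so that the marginal price is the social multiplier minus one.

If $a\le-\alpha/2$ for everyone, all equilibrium probabilities lie in $[0,1/2]$, where $h$ is convex. Hence

$$p-\sum_j\pi(t,0,t_j)\le p+h(p)-h(\bar p).$$

As a function of $\bar p$, the right side has derivative $h'(p)-h'(\bar p)$, which has the sign of $s(a)-\bar p$. Its maximum is therefore $s(a)$. Prices cancel when summed over players, so participation is at most $n^{-1}\sum_is(a_i)$ on every $D$-regular network. Groups of nearly identical players attain this bound in the limit.

If instead $a\ge-\alpha/2$ for everyone, all the inequalities reverse. Thus sorting is the best regular design when every type participates with probability below one half, and the worst when every type participates with probability above one half.

### 3.3. Identification with egocentric data

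Suppose the researcher samples players and observes each one's *record*, which is her star with every probability vector replaced by the realized action. Ties beyond the star are not observed. Let $\Pi$ be the limiting distribution of a sampled record, and let $\theta=(\beta,\alpha)$.

Call $\theta$ *compatible* with $\Pi$ if some sequence of admissible networks and BNE under $\theta$ generates $\Pi$ in the limit. For a continuous function $\phi$ of the record, let $w_\phi(\omega)$ be its expectation when actions are drawn independently from the probabilities in $\omega$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and Assumption 3 or 4 holds at $\theta$. Then $\theta$ is compatible with $\Pi$ if and only if*

$$\int\phi\,d\Pi\le\mathcal V_\theta(w_\phi)\quad\text{for every continuous }\phi.$$

These moment inequalities exhaust the implications of the model for such data. They allow the network to depend on covariates in any way and leave equilibrium selection unrestricted.

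## 4. Network Design

The planner maximizes $W=n^{-1}\sum_iw(\omega_i)$. Let $W_n^*$ be its maximum over admissible networks and their BNE.

**Assumption 5.** Admissible ties are mutual. The function $w$ is continuous, depends on partners' types only through their classes, and is Lipschitz in the probability vectors, uniformly in the other arguments.

Participation, expected surplus and class-dependent link costs are all covered.

### 4.1. The procedure

Let $\Delta_n$ be the grid of probability vectors whose entries are multiples of $1/n$. A *proposal* for player $i$ consists of an admissible roster for her class, a grid point $p'$ for each requested partner, and a grid point $p$ for herself that is within $C_\Gamma/n$ of her best response to these partners. The constant $C_\Gamma$ is large enough that rounding any equilibrium star to the grid gives a proposal. Each requested tie is a *stub*, labeled $(z,p,z',p')$ by the classes and grid points of its two ends.

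**Step 1.** Choose a lottery over proposals for each player to maximize the expected average of $w$. The constraints are that, for each label $(z,p,z',p')$, the expected total number of stubs with that label equals the expected total number with label $(z',p',z,p)$. This is a linear program. Call its value $\overline W_n$.

**Step 2.** Draw a proposal for each player independently from her lottery.

**Step 3.** Identify $\Delta$ with a subset of $[0,1]^K$, and let $J$ be the largest integer with $4^{KJ}\le n$. For $h=J,J-1,\dots,0$, group the stubs into *boxes* $(z,B,z',B')$, where $B$ and $B'$ are dyadic cubes of side $2^{-h}$. As long as possible, join an unmatched stub in a box to one in the reversed box $(z',B',z,B)$, provided their owners are distinct and not already tied. After level $0$, delete the remaining stubs.

For fixed $K$, $D$ and $\mathcal Z$, the running time is polynomial in $n$. The values of $\Gamma$ and $w$ are needed only to accuracy $1/n$. Define

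$$r_n=\begin{cases}n^{-1/2}\log n,&K=1,\\ n^{-1/(2K)},&K\ge2.\end{cases}$$

**Theorem 3.** *Suppose Assumptions 1(i)–(ii), 2 and 5 hold. There is a constant $C$ such that, for every $n\ge2$ and every population, the procedure returns an admissible network $\hat G$ with the following properties.*

*(a) Under Assumption 3, the unique BNE of $\hat G$ satisfies $\mathbb EW\ge W_n^*-Cr_n$.*

*(b) At any interaction strength, one can compute subsidies with $\mathbb E\,n^{-1}\sum_i\|s_i\|_\infty\le Cr_n$ and an exact BNE of the subsidized game on $\hat G$ with $\mathbb EW\ge W_n^*-Cr_n$.*

The expectation is over Step 2. The benchmark $W_n^*$ includes every admissible network, whatever its diameter or clustering.

### 4.2. Estimated payoffs

Now use Xu's specification $\beta_k(x)=x'\beta_k$ and $\alpha_k(\ell,x,q)=\alpha_{k\ell}/q$. Let $\theta$ range over a compact set $\Theta$ on which Assumption 3 holds. The planner obtains $\hat\theta\in\Theta$ from a network of $m$ players and runs the procedure at $\hat\theta$. Her *regret* is $W_n^*(\theta)-W(\hat G;\theta)$.

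**Theorem 4.** *(a) Under the conditions of Theorem 3, the expected regret given $\hat\theta$ is at most $C(\|\hat\theta-\theta\|+r_n)$.*

*(b) Let $K=D=1$, with one class, $n$ even and $w$ the participation probability. Let player $i$'s index be $\alpha$ times her friends' average probability. Whatever the network of $m$ players that generates the data, every design rule has expected regret at least $m^{-1/2}/192$ at one of the values $\alpha=\pm m^{-1/2}/2$.*

Xu's approximated maximum likelihood estimator is root-$m$ consistent under the conditions of his Theorem 3. Combined with it, the procedure has regret $O_p(m^{-1/2}+r_n)$. With binary actions and $n\ge m$, this is optimal up to a logarithmic factor.

## 5. Friends of Friends

We now turn to the extension proposed in the conclusion of Xu (2018), restricted to distance two. Actions are binary, ties are mutual, and

$$U_{i1}=\sum_{j:\ d_{ij}\in\{1,2\}}\alpha(Y_j,d_{ij},Z_i,Q_i)+\epsilon_{i1},\qquad U_{i0}=\epsilon_{i0},\tag{3}$$

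where $d_{ij}$ is network distance. An *instance* consists of a finite set of classes, a family $\mathcal A$ as in Assumption 2, and rational coefficients $\alpha$. Populations contain equally many players of each class. Let $W_\infty$ be the limit superior, as $n\to\infty$, of the highest equilibrium participation rate on an admissible network.

If the coefficients at distance two vanish and Assumption 3 holds, then $|W_\infty-\overline W_n|\le Cr_n$ with a computable constant $C$ (Appendix B.1). In that case $W_\infty$ can be computed to any accuracy.

**Theorem 5.** *Fix a rational $\lambda\in(0,1)$. No algorithm takes an instance of (3) and a rational $\delta>0$ and returns $W_\infty$ to within $\delta$. This remains true for instances in which $\alpha$ is nondecreasing in $Y_j$ and the best response is a sup-norm contraction with modulus at most $\lambda$ on every admissible network.*

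These games have a unique equilibrium, and influence decays exponentially with distance. The obstacle is that the number of *distinct* friends of friends depends on short cycles, which stars do not record. A planner who cares about cycles faces a global consistency problem.

Since finite populations can be solved by exhaustive search, Theorem 5 also implies that there is no computable bound on the population size needed to come within $\delta$ of $W_\infty$. The number of classes and the degree bound are part of the input, and they are large in our reduction.

## 6. Conclusion

When only friends interact directly, the outcomes attainable by changing a large network are described by linear conditions on stars. This yields sharp counterfactual bounds, sharp identified sets under egocentric sampling, and a nearly optimal design procedure. When friends of friends also interact directly, no general computable solution exists. Excluding such effects therefore has consequences for policy analysis that do not show up in uniqueness or NDD.

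Some questions remain open. With multiple equilibria, our planner may select among them, and we do not characterize the best network under adversarial selection. We also allow any rewiring that respects the rosters, which excludes restrictions tied to particular pairs of individuals. Finally, the exponent in our running time grows with $K$ and $D$, so applications would benefit from a more compact linear program.

## Appendix A. Attainable outcomes

Throughout, $C$ denotes a constant that depends only on the primitives and may change from line to line.

### A.1. An auxiliary lemma

Fix a small $\eta>0$. Partition $\mathcal T$ into finitely many $P$-continuity sets of diameter at most $\eta$, each within one class. Partition $\Delta$ into finitely many Borel sets of diameter at most $\eta$. Call the products of these sets *cells*. The *pattern* of a star is obtained by replacing each state with its cell.

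**Lemma 1.** *For $\mu\in\mathcal M$, there is a finite admissible network $H$, with a cell attached to each vertex, in which the fraction of vertices with pattern $c$ lies in $[(1-\eta)\mu(c),(1+\eta)\mu(c)]$ for every $c$.*

*Proof.* Let $m_c(s,e,s')$ count the ties of kind $e$ in pattern $c$ from a center in cell $s$ to a partner in cell $s'$. By reciprocity,

$$\sum_c\mu(c)\,[m_c(s,e,s')-m_c(s',-e,s)]=0\quad\text{for all }(s,e,s').$$

These equations are homogeneous with integer coefficients. They therefore have rational solutions with the same support as $(\mu(c))_c$ and arbitrarily close to it. Scale a close enough solution to even integers $n_c$, and create $n_c$ vertices of pattern $c$, with one stub for each required tie. The stubs labeled $(s,e,s')$ can be paired with those labeled $(s',-e,s)$. When the two labels coincide, the number of such stubs is even.

The result may have loops and repeated edges. Orient its edges and number them $1,\dots,m$. Replace each vertex $u$ by copies $(u,a)$, $a\in\mathbb Z/(2m+1)$. If edge $r$ runs from $u$ to $u'$, join $(u,a)$ to $(u',a+r)$ by a tie of the same kind. The residues $\pm1,\dots,\pm m$ are distinct and nonzero, so the new network is simple. Each $(u,a)$ has the pattern of $u$. ∎

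### A.2. Proof of Theorem 1, except under Assumption 4

Every finite outcome satisfies conditions 2 and 3 of Definition 1, and both conditions are preserved under weak limits. Together with Assumption 1(iii), this proves (a).

Fix $\mu\in\mathcal M$ and take $H$ from Lemma 1. For each pattern $c$ in $H$, choose a star $\omega^c$ with that pattern that satisfies $p=\Gamma(\omega^c)$.

Make $\lfloor(1-2\eta)n/|H|\rfloor$ copies of $H$. They require at most $(1-\eta)nP(E)$ players from each set $E$ in the partition of $\mathcal T$. For large $n$, they can therefore be staffed with players whose types lie in the prescribed sets. Leave all other players isolated and best responding.

For a player $i$ at a vertex of pattern $c$, set $\tilde\sigma_i=b(V_i)\oplus I(\omega^c)$. This is within $C\eta$ of the central probability vector of $\omega^c$. Hence her star $\tilde\omega_i$ under $\tilde\sigma$ is within $C\eta$ of every star of pattern $c$. For large $n$, the distribution of the $\tilde\omega_i$ is within $C\eta$ of $\mu$.

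The subsidies $s_i=I(\omega^c)-I(\tilde\omega_i)$ make $\tilde\sigma$ an exact BNE. They tend to zero uniformly as $\eta\to0$, because $I$ is uniformly continuous. Letting $\eta\to0$ slowly with $n$ proves (c).

Under Assumption 3, inequality (2) shows that the unsubsidized BNE satisfies

$$\max_i\|\sigma_i-\tilde\sigma_i\|_1\le\frac{2\max_i\|s_i\|_\infty}{1-\lambda}.$$

Thus $\operatorname{dist}(\mu,\mathcal O_n)\to0$ for each $\mu\in\mathcal M$. The convergence is uniform in $\mu$, since $\mathcal M$ is compact and these functions of $\mu$ are 1-Lipschitz. Combined with (a) and the compactness of the space of distributions on $\Omega$, this gives Hausdorff convergence. ∎

### A.3. Proof of Theorem 1(b) under Assumption 4

As above, it suffices to show that $\operatorname{dist}(\mu,\mathcal O_n)\to0$ for each $\mu\in\mathcal M$.

On a finite network, write $\sigma_i=b(u_i)$, and let $I_i(u)$ be player $i$'s index. The equilibrium equations are $v_i=u_i-I_i(u)$. Call a BNE *regular* if the Jacobian of $u\mapsto(u_i-I_i(u))_i$ is nonsingular at it.

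A *template* $\xi$ is a finite admissible network with fixed classes, together with a random vector $(x_i,v_i,u_i)_i$ that is almost surely a regular BNE. Let $\mu_\xi$ and $P_\xi$ be the distributions of the star and the type of a uniformly chosen vertex. Conditioning a template on an event of positive probability gives a template. Rational convex combinations of the distributions $\mu_\xi$ are again generated by templates, by taking disjoint unions of independent copies.

**Step 1: templates with bounded density.** We show that, for small $\eta$, some template satisfies

$$\operatorname{dist}(\mu_\xi,\mu)\le C\eta\quad\text{and}\quad P_\xi\le C_1P,$$

where $C_1$ does not depend on $\eta$.

Take $H$ from Lemma 1. Independently for each vertex $i$, draw a star $\omega_i^0$ from $\mu$ conditional on the pattern of $i$. Let $(x_i,v_i^0)$ be its central type. Draw $\zeta_i$ uniformly from $[-\eta,\eta]^K$, independently of everything else, and set

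$$u_i=v_i^0+I(\omega_i^0)+\zeta_i,\qquad v_i=u_i-I_i(u).$$

By construction, $u$ is an exact BNE for the types $(x_i,v_i)$.

Given the stars $\omega_i^0$, the vector $u$ has a density. The Jacobian determinant is real analytic in $u$. It tends to one when every $u_{i1}\to\infty$ with the other coordinates fixed, because the derivatives of $b$ then tend to zero. It is therefore nonzero almost everywhere, and the BNE is almost surely regular.

Each $b(u_j)$ is within $2\eta$ of the central probability vector of $\omega_j^0$. If $j$ is a partner of $i$, that vector lies in the same partition set as the corresponding entry of $\omega_i^0$. Consequently,

$$v_i=v_i^0+R_i+\zeta_i,\qquad R_i\equiv I(\omega_i^0)-I_i(u),\qquad\|R_i\|_\infty\le C_2\eta.$$

The star of $i$ is thus within $C\eta$ of $\omega_i^0$. By Lemma 1, $\operatorname{dist}(\mu_\xi,\mu)\le C\eta$.

Since $H$ has no loops, $\zeta_i$ is independent of $(x_i,v_i^0,R_i)$. For measurable $\psi\ge0$, it follows that

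$$\mathbb E\psi(x_i,v_i)\le(2\eta)^{-K}\int_{\|y\|_\infty\le(C_2+1)\eta}\mathbb E\psi(x_i,v_i^0+y)\,dy.$$

Averaged over $i$, the distribution of $(x_i,v_i^0)$ is at most $2P$. By Assumption 4, $\int\psi(x,v+y)\,dP\le C_0\int\psi\,dP$ whenever $\|y\|_\infty\le1$. Hence $P_\xi\le2C_0(C_2+1)^KP$.

**Step 2: templates that do not overuse any type.** We show that, for $\delta\in(0,1/5)$, some template satisfies

$$\operatorname{dist}(\mu_\xi,\mu)\le2\delta\quad\text{and}\quad P_\xi\le(1+4\delta)P.\tag{4}$$

Step 1 gives templates $\xi_k$ with $\mu_{\xi_k}\to\mu$ and densities $g_k=dP_{\xi_k}/dP\le C_1$. Since $P_{\xi_k}\to P$ weakly and continuous functions are dense in $L^2(P)$, we have $g_k\to1$ weakly in $L^2(P)$.

By Mazur's lemma, we may replace each $\xi_k$ by a rational convex combination of later terms so that $g_k\to1$ in $L^2(P)$. The bound $C_1$ and the convergence $\mu_{\xi_k}\to\mu$ are preserved. The sets $E_k=\{g_k>1+\delta\}$ then satisfy $P(E_k)\to0$.

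Fix an integer $L\ge C_1/\delta$. Choose $L$ terms of the sequence one after another, and relabel them $1,\dots,L$, so that

$$\operatorname{dist}(\mu_{\xi_r},\mu)\le\delta,\qquad C_1|H_r|\,P(E_s)\le\delta/L\quad\text{for all }r<s\le L,$$

where $H_r$ is the network of $\xi_r$. By a union bound, with probability at least $1-\delta$ no vertex of $\xi_r$ has its type in $\bigcup_{s>r}E_s$. Condition $\xi_r$ on this event. This moves $\mu_{\xi_r}$ by at most $\delta$. The new density $\tilde g_r$ is at most $g_r/(1-\delta)$, and it vanishes on $E_s$ for all $s>r$.

Now fix a type, and consider the last $r$, if there is one, for which it lies in $E_r$. At this type, the earlier densities vanish and $\tilde g_r\le C_1/(1-\delta)$. All remaining densities are at most $(1+\delta)/(1-\delta)$. Therefore

$$\frac1L\sum_r\tilde g_r\le\frac{1+\delta+C_1/L}{1-\delta}\le1+4\delta.$$

The equally weighted combination of the conditioned templates satisfies (4).

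**Step 3: staffing.** Take $\xi$ as in (4), with network $H$. Choose a compact set $\mathcal K$ of regular equilibria $(x_i,v_i,u_i)_i$ that has probability at least $1-\delta$. By the implicit function theorem and compactness, there is $\rho\in(0,\delta)$ with the following property. If the types at any point of $\mathcal K$ are each moved by at most $\rho$ within their classes, the game on $H$ still has a BNE whose probability vectors are within $\delta$ of the original ones.

Partition $\mathcal T$ into finitely many $P$-continuity sets of diameter at most $\rho$, each within one class. Partition $\mathcal K$ into finitely many Borel pieces $\kappa$ on which each vertex's type stays in one of these sets and its probability vector varies by at most $\delta$.

For each piece, make $\lfloor(1-5\delta)n\Pr(\kappa)/|H|\rfloor$ copies of $H$, to be staffed from the sets that the piece prescribes. The total demand on a set $E$ is at most

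$$(1-5\delta)\,nP_\xi(E)\le(1-\delta)\,nP(E),$$

so it can be met for large $n$. Leave the other players isolated.

Each copy has an exact BNE whose stars are within $C\delta$ of those in its piece. Together these form a BNE of the whole network. Its outcome is within $C\delta$ of $\mu_\xi$, and hence of $\mu$, for large $n$. Since $\delta$ is arbitrary, the proof is complete. ∎

### A.4. Proofs of Theorem 2 and Corollary 1

Let $\mathcal M_0$ be the compact convex set of distributions that satisfy conditions 1 and 2 of Definition 1. Condition 3 holds if and only if $\int\pi\,d\nu_\mu=0$ for every price. Prices form a vector space, so

$$\max_{\mu\in\mathcal M}\int w\,d\mu=\max_{\mu\in\mathcal M_0}\inf_\pi\int\Big\{w-\sum_j\pi(t,e_j,t_j)\Big\}\,d\mu.$$

The right side involves a separately continuous bilinear function, and $\mathcal M_0$ is compact and convex. By Sion (1958), the maximum and the infimum can be exchanged.

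The correspondence $\Omega(\tau)$ has nonempty values and a compact graph, so it admits a measurable maximizer of the integrand. The maximum over $\mathcal M_0$ is therefore the integral of the pointwise maxima. This gives $\mathcal V(w)$. The interval statement follows from Theorem 1(b) and the convexity of $\mathcal M$.

For Corollary 1, note that the actions of distinct players are independent in any BNE. The distribution of a sampled record is thus a continuous affine function of the outcome. By Theorem 1, the distributions that $\theta$ can generate form the image of $\mathcal M$, which is compact and convex. By Theorem 2, its support function at $\phi$ is $\mathcal V_\theta(w_\phi)$. The separating hyperplane theorem gives the result. ∎

## Appendix B. Network design

### B.1. Proof of Theorem 3

Round the probabilities of an optimal network and BNE to the grid. This gives a feasible point of the linear program, so

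$$\overline W_n\ge W_n^*-C/n.\tag{5}$$

Every tie formed in Step 3 joins the requested classes. Hence $\hat G$ is admissible by Assumption 2.

**Unmatched stubs.** Fix a level $h$. Let $N_\beta$ be the number of stubs drawn in box $\beta$, and let $\bar\beta$ be the reversed box. The dyadic partitions are nested, so every match made at a level $h'\ge h$ joins a stub in some level-$h$ box to a stub in its reverse.

Suppose that at the end of level $h$ the box $\bar\beta$ contains an unmatched stub, owned by $i$. Then every unmatched stub in $\beta$ belongs to $i$ or to one of her partners, so there are at most $D(D+1)$ of them. If $\bar\beta$ contains none, then $\beta$ contains $N_\beta-N_{\bar\beta}$. In both cases, $\beta$ has at most $|N_\beta-N_{\bar\beta}|+D(D+1)$ unmatched stubs.

The constraints of the program give $\mathbb EN_\beta=\mathbb EN_{\bar\beta}$. Proposals are independent and have at most $D$ stubs, so

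$$\mathbb E(N_\beta-N_{\bar\beta})^2\le2D\,\mathbb EN_\beta.$$

There are $|\mathcal Z|^24^{Kh}$ boxes and at most $Dn$ stubs. By the Cauchy–Schwarz inequality, the total number $M_h$ of stubs left after level $h\le J$ satisfies

$$\mathbb EM_h\le C\big(2^{Kh}\sqrt n+4^{Kh}\big)\le C\,2^{Kh}\sqrt n.$$

**Total mismatch.** The *mismatch* of a matched stub is the distance between the grid point it requested and the partner's own grid point. A deleted stub has mismatch one. Let $m_i$ be the total mismatch of player $i$'s stubs. A stub matched at level $h$ has mismatch at most $C2^{-h}$, so

$$\mathbb E\sum_im_i\le C\Big(n2^{-J}+\sum_{h=0}^J2^{-h}\,\mathbb EM_h\Big)\le C\Big(n2^{-J}+\sqrt n\sum_{h=0}^J2^{(K-1)h}\Big)\le Cnr_n.\tag{6}$$

**Equilibrium.** Let $\omega_i^0$ be player $i$'s proposal, and set $\tilde\sigma_i=b(V_i)\oplus I(\omega_i^0)$. This is within $C/n$ of her own grid point. Let $\tilde\omega_i$ be her star on $\hat G$ under $\tilde\sigma$, and put $s_i=I(\omega_i^0)-I(\tilde\omega_i)$. Then $\tilde\sigma$ is an exact BNE with subsidies $s_i$.

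The functions $I$ and $w$ are bounded and Lipschitz in the probabilities, so

$$\|s_i\|_\infty+|w(\omega_i^0)-w(\tilde\omega_i)|\le C(m_i+1/n).$$

Since $\mathbb E\,n^{-1}\sum_iw(\omega_i^0)=\overline W_n$, part (b) follows from (5) and (6).

Under Assumption 3, let $\sigma$ be the unsubsidized BNE and let $\delta_i=\|\sigma_i-\tilde\sigma_i\|_1$. By (2),

$$\max(Q_i,1)\,\delta_i\le\lambda\sum_{j\in F_i}\delta_j+2\max(D,1)\|s_i\|_\infty.$$

Ties are mutual, so $\sum_i\sum_{j\in F_i}\delta_j=\sum_jQ_j\delta_j$. Summing over $i$ gives

$$\sum_i\max(Q_i,1)\,\delta_i\le\frac{C}{1-\lambda}\sum_i\|s_i\|_\infty.$$

Welfare under $\sigma$ and under $\tilde\sigma$ therefore differs by at most $Cr_n$ in expectation. Thus $\mathbb EW\ge\overline W_n-Cr_n$, and (5) gives (a). ∎

We also verify the claim made before Theorem 5. With equal class shares, an outcome for any population size rounds to a feasible point of the program for size $n$: give each player the distribution of rounded stars in her class. Hence $W_\infty\le\overline W_n+C/n$. Replicating an optimal network gives $W_\infty\ge W_n^*\ge\overline W_n-Cr_n$. Every constant above is computable from the instance.

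### B.2. Proof of Theorem 4

The best response is Lipschitz in $\theta$, uniformly over stars, and $\lambda$ is bounded away from one on $\Theta$. By (2),

$$|W(G;\theta)-W(G;\theta')|\le C\|\theta-\theta'\|$$

for every admissible $G$. Apply Theorem 3(a) at $\hat\theta$, and use this inequality for $\hat G$ and for a network that is optimal at $\theta$. This proves (a).

For (b), let $\delta=m^{-1/2}/2$. Under $\alpha=\pm\delta$, all choice probabilities on any network are within $\delta/4$ of $1/2$. The Kullback–Leibler divergence between the two distributions of the data is therefore at most $4m\delta^2/3=1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$.

A paired player participates with probability $p_\pm=\Lambda(\pm\delta p_\pm)$. Since $p_\pm\ge1/4$ and $\Lambda'\ge1/6$ on $[-1,1]$, we have $|p_\pm-1/2|\ge\delta/24$. If a rule pairs a fraction $\varphi$ of the players, its regret is at least $(1-\varphi)\delta/24$ under $+\delta$ and at least $\varphi\delta/24$ under $-\delta$. The two expected regrets sum to at least $\delta/48$, which proves (b). ∎

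## Appendix C. Proof of Theorem 5

### C.1. Subgroup tests

A *test* consists of a finite set $S$, a finite subset $\mathcal W$ of the free group on $S$, and a function $\chi$ from subsets of $\mathcal W$ to the rationals in $[0,1]$. When the free group acts on a finite set, the *score* of a point $x$ is $\chi(\{g\in\mathcal W:xg=x\})$. The *sofic value* of the test is the supremum, over all finite actions, of the average score. The rational subgroup tests of Bowen et al. are of this form. We use the following result.

**Theorem (Bowen, Chapman, Lubotzky and Vidick, 2024; Bowen, Chapman and Vidick, 2025).** *No algorithm takes a test and a rational $\delta>0$ and returns its sofic value to within $\delta$.*

Fix a test and rationals $0\le c<c'\le1$. We construct an instance for which an approximation of $W_\infty$ distinguishes a sofic value at most $c$ from a sofic value above $c'$. Doing this for all consecutive points of a fine grid would approximate the sofic value, contradicting the theorem.

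### C.2. Classes and rosters

Add a new generator $s_0$ to $S$. Let $B_r$ be the set of reduced words of length at most $r$ in the enlarged free group, where $r\ge1$ and $\mathcal W\subseteq B_r$. Write $1$ for the empty word, and set $D=|B_r|$. Take a palette of $|B_{4r}|$ colors.

A *class* is a map $z$ from $B_{2r}$ to the palette such that

- $z(s_0)\ne z(1)$;
- if $g\in B_r$ and $z(g)=z(1)$, then $z(gh)=z(h)$ for all $h\in B_r$.

A class describes a claimed neighborhood in a colored action. The *color* of a player of class $z$ is $z(1)$. Define

$$q(z)=|z(B_r)|-1\ge1,\qquad t(z)=|z(B_{2r})\setminus z(B_r)|\le D^2,$$

$$\chi(z)=\chi(\{g\in\mathcal W:z(g)=z(1)\}).$$

A roster for class $z$ is admissible if two conditions hold. First, the friends have distinct colors, all in $z(B_r)\setminus\{z(1)\}$. Second, a friend of class $z'$ with $z'(1)=z(g)$, $g\in B_r$, satisfies $z'(h)=z(gh)$ for all $h\in B_r$. This family satisfies Assumption 2.

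Set $c_1=D+1$ and $c_2=1+c_1+Dc_1(1+D^2)$, and define

$$f(z,q)=\begin{cases}0,&q=0,\\-c_2,&0<q<q(z),\\ \chi(z)-c+c_1t(z),&q=q(z).\end{cases}$$

Let $n_2(i)$ be the number of players at distance exactly two from $i$, and put

$$y_i=f(Z_i,Q_i)-c_1n_2(i).$$

**Lemma 2.** *If the sofic value exceeds $c'$, there are admissible networks with*
$$\liminf_n\ n^{-1}\sum_iy_i\ge(c'-c)/|\mathcal Z|.$$

*Proof.* Take a finite action with average score above $c'$. Take two copies of it and let $s_0$ exchange them. Color the points greedily so that distinct points $x$ and $xg$, $g\in B_{4r}$, have different colors. Give $x$ the class $z_x$, where $z_x(g)$ is the color of $xg$. Tie $x$ to every point of $xB_r\setminus\{x\}$.

Two points of $xB_{2r}$ have the same color only if they coincide. Hence each $z_x$ is a class and the network is admissible. Moreover, $Q_x=q(z_x)$, $n_2(x)=t(z_x)$, and $\chi(z_x)$ is the score of $x$. The average of $y_x$ therefore exceeds $c'-c$.

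A population of size $n$ can staff disjoint copies of this network with $n/|\mathcal Z|-O(1)$ players in total. Leave the others isolated, so that their $y_i$ is zero. ∎

**Lemma 3.** *If the sofic value is at most $c$, then $\sum_iy_i\le0$ on every admissible network.*

*Proof.* Let $\mathcal U$ be the set of players who have a friend, and assume it is nonempty. Call $i$ *full* if $Q_i=q(Z_i)$. For a full player $i$ of class $z$ and $g\in B_r$, let $\phi_g(i)$ be the unique member of $\{i\}\cup F_i$ with color $z(g)$.

Suppose $i$ and all her friends are full. By the definitions of classes and rosters, $\phi_h(\phi_g(i))$ has color $z(gh)$ for all $g,h\in B_r$. Every color in $z(B_{2r})$ thus occurs within distance two of $i$, so $n_2(i)\ge t(z)$. If equality holds, the players within distance two of $i$ have distinct colors.

Call $i$ *good* if she and her friends are full and $n_2(i)=t(z)$. For a good player,

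$$\phi_h(\phi_g(i))=\phi_{gh}(i)\quad\text{whenever }g,h,gh\in B_r,\tag{7}$$

because both sides have the same color and lie within distance two of $i$.

For $s\in S$, equation (7) gives $\phi_{s^{-1}}(\phi_s(i))=i$ for good $i$. Hence $\phi_s$ is injective on the good players. Extend it from the good players to a permutation of $\mathcal U$. These permutations define an action of the free group on $S$.

Suppose $i$ and all her friends are good. We claim that $ig=\phi_g(i)$ for every word $g\in B_r$ in the generators $S$. Argue by induction on length. Write $g=g'a$ with last letter $a$, and set $j=\phi_{g'}(i)$ and $j'=\phi_g(i)$. Both players are good, and $\phi_a(j)=j'$ by (7). If $a=s\in S$, then $js=j'$ by the definition of the action. If $a=s^{-1}$, then (7) at $j$ gives $\phi_s(j')=j$, so again $ja=j'$. This proves the claim. It follows that the score of such a player $i$ is $\chi(Z_i)$.

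Divide the players of $\mathcal U$ who are not good into three groups:

- $m_1$ players who are not full;
- $m_2\le Dm_1$ full players with a friend who is not full;
- $m_3$ remaining players, for whom $n_2(i)>t(Z_i)$.

The score equals $\chi(Z_i)$ for all but at most $(D+1)(m_1+m_2+m_3)$ members of $\mathcal U$. The average score is at most $c$, so

$$\sum_{i\in\mathcal U}\big(\chi(Z_i)-c\big)\le c_1(m_1+m_2+m_3).$$

The difference $y_i-(\chi(Z_i)-c)$ is zero for good players. In the three groups it is at most $1-c_2$, $c_1D^2$ and $-c_1$, respectively. Therefore

$$\sum_iy_i\le(1+c_1-c_2)\,m_1+c_1(1+D^2)\,m_2\le0,$$

by $m_2\le Dm_1$ and the choice of $c_2$. ∎

### C.3. The game

For $1\le q\le q(z)$, set $a_1(z,q)=f(z,q)/q$ and $a_2(z,q)=-c_1$. Set the coefficients to zero for other values of $q$. For a rational $\gamma>0$, define

$$\alpha(Y_j,d,z,q)=\gamma\big\{a_d(z,q)+|a_d(z,q)|\,(2Y_j-1)\big\}.$$

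This is nondecreasing in $Y_j$. Let $\bar a=\max|f|+c_1D^2$, which bounds the sum of $|a_{d_{ij}}|$ over players $j$ within distance two of $i$. The best response has sup-norm modulus at most $\gamma\bar a/2$.

In equilibrium, $\sigma_i=\Lambda(u_i)$ with

$$u_i=\gamma y_i+\gamma\sum_{j:\ d_{ij}\in\{1,2\}}|a_{d_{ij}}(Z_i,Q_i)|\,(2\sigma_j-1).$$

Thus $|u_i|\le2\gamma\bar a$ and $|2\sigma_j-1|\le\gamma\bar a$, which gives $|u_i-\gamma y_i|\le\gamma^2\bar a^2$. Since $|\Lambda''|\le1/10$,

$$\Big|\sigma_i-\frac12-\frac{\gamma y_i}4\Big|\le\gamma^2\bar a^2.$$

Choose

$$\gamma=\min\Big\{\frac\lambda{\bar a},\ \frac{c'-c}{16|\mathcal Z|\bar a^2}\Big\},\qquad\delta_0=\frac{\gamma(c'-c)}{16|\mathcal Z|}.$$

The contraction modulus is then at most $\lambda$, and $\gamma^2\bar a^2\le\delta_0$.

If the sofic value is at most $c$, Lemma 3 gives $W_\infty\le\frac12+\delta_0$. If it exceeds $c'$, Lemma 2 gives $W_\infty\ge\frac12+3\delta_0$. The instance and $\delta_0$ are computable from the test, $c$ and $c'$. An approximation of $W_\infty$ to within $\delta_0/2$ would distinguish the two cases, which contradicts the theorem in Section C.1. ∎
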